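# The Price of Disjointness in Neural Network Robustness Certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many linear programs are needed to certify a ReLU network by dividing its input uncertainty set into convex parts. Existing methods keep the parts disjoint, although the certificate stays valid when they overlap. We prove that disjointness can cost nearly as much as enumerating the activation regions. In dimension $d$, we construct two-layer networks for which $N$ overlapping parts give zero relaxation error, while fewer than $(N/\mathrm{poly}(d))^d$ disjoint convex parts do not reduce the error at all. The exponent $d$ is sharp. For a second family, with $O(n)$ neurons and polynomially bounded integer weights, $O(n)$ overlapping boxes are exact, while any improvement by disjoint parts takes $2^{\Omega(n/\log n)}$ of them. With unrestricted weights, the number is $2^{\Theta(n)}$. The lower bounds allow arbitrary convex parts, exact preactivation bounds, and layerwise multi-neuron relaxations.

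## I. Introduction

A neural network used in a safety-critical system should come with a proof that every admissible input produces a safe output. A standard way to obtain one is to replace each ReLU by its convex hull and solve a linear program (LP) [3], [4]. When this relaxation is too loose, one divides the input set into parts and solves a tighter LP on each. The cost of the certificate is then governed by the number of parts.

Anderson, Ma, Li, and Sojoudi [1] formulated this procedure for general partitions. They showed that the exponentially many activation regions of a one-layer network give zero error, and they asked how best to choose a smaller partition. Their definition requires the parts to be disjoint, but their proof of validity uses only that the parts cover the input set. We therefore ask: *how much smaller can a certificate be if its parts may overlap?* Overlap looks wasteful, since it certifies some inputs more than once. We show that it can save exponentially many LPs.

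### A. Lower Bounds for Partitions

The journal version [2] of [1] proves that choosing the best neurons to split is NP-hard. Mao, Zhang, and Vechev [6] compare the numbers of parts needed by single-neuron and multi-neuron relaxations. These works, like input-splitting branch-and-bound methods [5], use disjoint parts. To our knowledge, the effect of overlap has not been studied.

Lower bounds from neighboring areas do not settle the question. The integer programming bounds of [7], [8] concern trees, and a convex partition need not arise from a tree. Volume arguments such as Chazelle's [9] limit each piece separately, so they apply to covers as well.

The closest known phenomenon is Boolean: a small cover of $\{\pm1\}^n$ by subcubes may have only exponentially large refinements into disjoint subcubes; see [10]. Convex parts are more powerful than subcubes, however. For the Tseitin constraints [11] used below, quasi-polynomially many convex parts suffice if only the Boolean points matter [12].

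### B. Contributions

We obtain the following results:

1. For $N>\mathrm{poly}(d)$, an exact cover with $N$ parts may exist even though every useful partition has at least $(N/\mathrm{poly}(d))^d$ parts. A general conversion shows that the exponent is sharp (Theorem 1).
2. For networks with $O(n)$ neurons and integer weights of size at most $n^2$, the gap can be $O(n)$ versus $2^{\Omega(n/\log n)}$ (Theorem 2).
3. With larger weights, the same networks require $2^{\Theta(n)}$ parts. Enumerating the first layer's activation regions, as in [1], is then optimal among partitions up to a constant factor in the exponent (Theorem 3).

### C. Organization

Sections II and III fix notation and state the problem. Section IV turns any polyhedral cover into a network. Sections V and VI prove the separations in terms of dimension and width, and Section VII concludes.

## II. Notations

We write $\operatorname{ReLU}(s)=\max\{0,s\}$ and apply it to vectors element-wise. The symbols $\operatorname{vol}$, $\operatorname{TV}$, $I(\cdot\,;\cdot)$, and $\triangle$ denote volume, total variation distance, mutual information in nats, and symmetric difference. The *width* of a linear function on a convex set is the length of its range there. Throughout, $d\ge2$ and
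$$\mathcal X=[-1,1]^d,\qquad \mathcal X_0=[-\tfrac12,\tfrac12]^d .$$

## III. Problem Statement

### A. Network Description

We consider two-layer ReLU networks
$$h=\operatorname{ReLU}(W^{[0]}x+b^{[0]}),\qquad z=f(x)=\operatorname{ReLU}(W^{[1]}h+b^{[1]})$$
with input uncertainty set $\mathcal X$. Given a vector $c$, the certification problem is to bound $f^*=\max_{x\in\mathcal X}c^\top f(x)$ from above.

### B. LP Relaxation

Let $Q\subseteq\mathcal X$ be nonempty, closed, and convex. For each neuron, let $[l,u]$ be the exact range of its preactivation over $Q$. The relaxation requires the neuron's preactivation and activation to lie in
$$\operatorname{conv}\{(s,\operatorname{ReLU}(s)):l\le s\le u\}. \tag{1}$$
Let $\hat f^*(Q)$ be the maximum of $c^\top z$ subject to $x\in Q$, the affine layer equations, and (1) at every neuron.

### C. Covers and Partitions

**Definition 1 (Cover and partition).** A *cover* is a finite family of nonempty closed convex sets, called *parts*, whose union is $\mathcal X$. It is a *partition* if the parts have pairwise disjoint interiors. Its *error* is $\max_Q\hat f^*(Q)-f^*$, where $Q$ ranges over the parts.

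*Remark 1.* Disjoint convex parts in the sense of [1] give a partition upon taking closures, with the same LP values. The leaves of any tree of hyperplane splits also form a partition, and this includes splits of first-layer neurons. One can always make a cover disjoint by taking set differences, but the resulting parts are generally nonconvex and their subproblems are no longer LPs.

## IV. Properties of Covers

We first record the direct way of converting a cover into a partition. We then build the networks on which this conversion is nearly the best possible.

### A. Validation and Conversion

**Proposition 1 (Conversion bound).** *Every cover has nonnegative error. Suppose that its parts are cut out of $\mathcal X$ by half-spaces bounded by $M\ge d$ hyperplanes in total. Then some partition with at most $\min\{2^M,(eM/d)^d\}$ parts has no larger error.*

*Proof.* As in [1], a maximizer of $c^\top f$ lies in some part, and its true activations are feasible for that part's LP. This proves the first claim.

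The hyperplanes divide $\mathcal X$ into at most $\sum_{i\le d}\binom Mi$ closed full-dimensional cells. An interior point of a cell belongs to some part of the cover, and then the whole cell does. Shrinking $Q$ shrinks every set (1), so it cannot increase $\hat f^*(Q)$. ∎

### B. The Network of a Cover

Let $a_1,\dots,a_M$ be affine functions, and suppose that the polytopes
$$K_j=\{x\in\mathcal X: a_i(x)\le0\text{ for all }i\in\mathcal I_j\},\qquad j=1,\dots,N,$$
form a cover. Define a network by
$$
\begin{aligned}
h_0&=\operatorname{ReLU}(2x_1-1), & h_i&=\operatorname{ReLU}(a_i(x)),\\
z_0&=\operatorname{ReLU}(h_0), & z_j&=\operatorname{ReLU}(1-h_0-D_j),
\end{aligned}\tag{2}
$$
where $D_j=\sum_{i\in\mathcal I_j}h_i$ measures the violation of the constraints of $K_j$. Take $c=(-1,\dots,-1)$.

**Proposition 2 (Exact cover).** *For the network (2), $f^*=-1$, the cover $\{K_j\}$ has error $0$, and every cover has error at most $1$.*

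*Proof.* The relaxation enforces $z\ge0$, so $\hat f^*(Q)\le0$ for all $Q$. On $K_j$, constraint (1) forces $h_i=0$ for $i\in\mathcal I_j$. Hence $z_0+z_j\ge h_0+(1-h_0)=1$ and $\hat f^*(K_j)\le-1$. By Proposition 1, $f^*\le -1$. Any input with $x_1=1$ has $z=(1,0,\dots,0)$, so equality holds. ∎

Thus the network is robust for the safe set $\{z:c^\top z\le-1/2\}$, and the cover certifies this. The next lemma describes the partitions that make any progress.

**Lemma 1 (Useful partitions).** *Suppose that a partition with $p$ parts has error less than $1$ for the network (2). Then $\mathcal X_0$ is a disjoint union of at most $p$ nonempty convex sets, called pieces, such that every piece $R$ has the following properties:*

*(i) For every probability measure $\pi$ on $R$, some $j$ satisfies $\mathbb E_\pi D_j(x)<1$.*

*(ii) Some $j$ satisfies $D_j(x)<N$ for all $x\in R$.*

*Proof.* Discard the parts with empty interior; the others still cover $\mathcal X$. Separate each pair of parts by a hyperplane, and choose a direction $\eta$ parallel to none of these hyperplanes. For each part $Q$, set
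$$R=\{x\in\mathcal X_0: x+\epsilon\eta\in Q\text{ for all small }\epsilon>0\}\subseteq Q .$$
These sets are convex. They cover $\mathcal X_0$, because some closed convex part contains $x+\epsilon\eta$ for arbitrarily small $\epsilon$. They are disjoint, because no two parts share a segment in direction $\eta$.

Suppose that (i) fails for $\pi$. Let $(\bar x,\bar h)=\mathbb E_\pi(x,h(x))$. By convexity, $\bar x\in Q$ and this point satisfies (1) in the first layer. Each second-layer preactivation at $\bar h$ is an average of attained values, so it lies in its interval $[l,u]$. It is also nonpositive, since $\bar h_0=0$ and $\mathbb E_\pi D_j\ge1$ for all $j$. Therefore $z=0$ is feasible and $\hat f^*(Q)=0$, a contradiction.

If (ii) fails, choose for each $j$ a point of $R$ with $D_j\ge N$. Giving each of these points mass $1/N$ contradicts (i). ∎

*Remark 2.* The feasible point above lies in the convex hull of the graph of the first layer, and it satisfies the second layer exactly. The same mechanism underlies the incompleteness examples in [6]. All of our lower bounds therefore hold for the strongest layerwise multi-neuron relaxation, as well as for looser preactivation bounds.

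## V. Separation in Terms of Dimension

In this section, the cover consists of periodic families of thin slabs. A large convex piece meets almost every family in nearly the average proportion, while a useful piece must also concentrate on one family. Large useful pieces therefore meet more slabs than average, and they cannot fill the cube without overlapping.

### A. Periodic Slabs

**Lemma 2 (Equidistribution).** *Let $x$ be uniform on a bounded convex set $R\subset\mathbb R^d$ of positive volume, and let $t$ be a linear function of width $L>0$ on $R$. For $0<\beta\le1/2$,*
$$\Pr[\operatorname{dist}(t(x),\mathbb Z)\le\beta]\ge2\beta(1-d/L).$$

*Proof.* Let $g$ be the density of $t(x)$. By Brunn's theorem [17], $g^{1/(d-1)}$ is concave on its support. It therefore dominates the tent function with the same support and peak. Integration gives $1\ge (L/d)\max g$.

Each superlevel set of $g$ is an interval, and an interval of length $r$ contains at least $r-1$ points of $s+\mathbb Z$. Integrating over the levels yields
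$$\sum_{k\in\mathbb Z}g(s+k)\ge1-\max g\ge1-d/L .$$
Now integrate over $s\in[-\beta,\beta]$. ∎

**Lemma 3 (Spread directions).** *Let $m=144d^2$ and $H=100dm^4$. There exist distinct $y_1,\dots,y_m\in\{1,\dots,H\}^d$ such that, whenever $\|\eta\|_\infty=1$, fewer than $3d^2$ pairs $i<j$ satisfy $|(y_i-y_j)^\top\eta|\le1$.*

*Proof.* Choose the $y_i$ independently and uniformly. Rounding the entries of $\eta$ to multiples of $1/(dH)$ preserves $\|\eta\|_\infty=1$ and changes each $(y_i-y_j)^\top\eta$ by at most $1$. It thus suffices to treat at most $(3dH)^d$ rounded vectors, with threshold $2$ in place of $1$.

Fix such an $\eta$. Call $i$ and $j$ *close* if $|(y_i-y_j)^\top\eta|\le2$, and call $j$ *crowded* if it is close to an earlier index. Some entry of $\eta$ is $\pm1$, so $j$ is crowded with probability at most $5m/H$, given the earlier vectors. The probability that some rounded $\eta$ has at least $2d$ crowded indices is at most
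$$(3dH)^d\,m^{2d}\,(5m/H)^{2d}=(3/4)^d .$$
Two vectors coincide with probability at most $m^2/H<1/4$. Choose an outcome that avoids both events.

The projections of uncrowded indices are more than $2$ apart. Hence every close pair contains a crowded index, and each crowded index is close to at most two uncrowded ones. The number of close pairs is at most $\binom{2d-1}2+2(2d-1)<3d^2$. ∎

### B. The Sharp Exponent

**Theorem 1 (Separation in dimension).** *There is an absolute constant $C$ with the following property. For all integers $d\ge2$ and $N>Cd^{17}$, some two-layer network with at most $3N+2$ neurons and integer parameters of magnitude at most $N$ satisfies:*

1. *A cover by at most $N$ slabs has error $0$.*
2. *Every partition with fewer than $(N/(Cd^{17}))^d$ parts has error $1$, the same as the unpartitioned LP.*
3. *Some partition with at most $(2eN/d)^d$ parts has error $0$.*

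*Proof.* Take $m$, $H$, and $y_i$ from Lemma 3, and let $T=\lfloor N/(2dHm^2)\rfloor$. For $C$ large, $T\ge1$. Let $w$ range over the $P=\binom m2$ differences $y_i-y_j$ with $i<j$, counted with multiplicity. For integers $|k|\le dHT$, define
$$K_{w,k}=\{x\in\mathcal X: m|Tw^\top x-k|\le1\},$$
and omit the empty sets. For any $x$, two of the $m$ numbers $Ty_i^\top x$ are within $1/m$ of each other modulo $1$. Hence these slabs cover $\mathcal X$. There are at most $P(2dHT+1)\le N$ of them.

Form the network (2) from the functions $\pm m(Tw^\top x-k)-1$. Its size and parameters are as claimed, and
$$D_{w,k}(x)=\operatorname{ReLU}(m|Tw^\top x-k|-1).$$
Claims 1 and 3 follow from Propositions 2 and 1.

For claim 2, define
$$A_w=\{x\in\mathcal X_0:\operatorname{dist}(Tw^\top x,\mathbb Z)\le3/m\},\qquad \nu=\sum_w\mathbf 1_{A_w}.$$
Since $Tw$ is a nonzero integer vector, $Tw^\top x$ is uniform modulo $1$ on $\mathcal X_0$. Thus $\operatorname{vol}(A_w)=q:=6/m$ and
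$$\int_{\mathcal X_0}\nu=qP=3(m-1).\tag{3}$$

Suppose that a partition with $p$ parts has error less than $1$, and take the pieces from Lemma 1. Let $r=24md/T$. Consider a piece $R$ with positive volume and $\ell_\infty$-diameter greater than $r$, and let $x$ be uniform on $R$.

By Lemma 1(i), $\mathbb E D_{w_0,k}<1$ for some $w_0$ and $k$. Markov's inequality gives $\Pr[D_{w_0,k}<2]\ge1/2$, and therefore $\Pr[x\in A_{w_0}]\ge1/2$.

Next, apply Lemma 3 to the direction of a chord of $R$ whose $\ell_\infty$-length is at least $r$. With fewer than $3d^2$ exceptions, the functions $Tw^\top x$ have width at least $Tr=24md$ on $R$. Lemma 2 then shows that at least $P-3d^2$ differences other than $w_0$ satisfy $\Pr[x\in A_w]\ge q(1-\frac1{24m})$. Consequently,
$$\mathbb E\,\nu(x)\ \ge\ \frac12+qP-3d^2q-\frac{qP}{24m}\ \ge\ qP+\frac14.\tag{4}$$

Let $\delta$ be the total volume of the pieces of diameter at most $r$. Because the pieces are disjoint, (3) and (4) give $qP\ge(1-\delta)(qP+\frac14)$. Hence $\delta\ge1/(12m)$. Each of these pieces has volume at most $r^d$, and $T\ge N/(4dHm^2)$, so
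$$p\ge\frac1{12m}\left(\frac T{24md}\right)^d\ge\frac1{12m}\left(\frac N{9600\,d^3m^7}\right)^d.$$
Substituting $m=144d^2$ and using $12m\le100^d$ proves claim 2. ∎

For fixed $d$, the smallest useful partition of these networks has $\Theta(N^d)$ parts. By Proposition 1, no cover defined by $O(N)$ hyperplanes can produce a larger exponent.

*Remark 3.* Theorem 1 needs two layers. For a one-layer network and fixed $x$, the LP uses the upper chord of (1) when $c_i>0$ and the exact ReLU otherwise. Halving every side of $\mathcal X$ strictly shortens every nonconstant preactivation range. This strictly lowers each chord wherever it lies above the ReLU. Hence $2^d$ subcubes always reduce a positive error, whatever the width.

## VI. Separation in Terms of Width

We now let the dimension grow in proportion to the number of neurons. The construction uses Tseitin's parity constraints [11]. The proof of Theorem 2 borrows three ideas from communication complexity: hiding one solution among several [13], creating violations along disjoint paths [14], and adding information over independent coordinates [15]. The Brunn–Minkowski inequality takes the place of the rectangle property of protocols.

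### A. The Parity Network

For every large even $n$, there is a simple $3$-regular graph $G=(V,E)$ on $n$ vertices whose adjacency eigenvalues, apart from one eigenvalue $3$, lie in $[-2.9,2.9]$ [18]. In particular, $G$ is connected. Give each edge $e$ two input coordinates $x_e,x'_e$, so that $d=3n$. Fix signs $\gamma_v$ with $\prod_v\gamma_v=-1$. For $\sigma\in\{\pm1\}^d$, put
$$\chi_v(\sigma)=\gamma_v\prod_{e\ni v}\sigma_e\sigma'_e ,$$
and call $v$ *violated* if $\chi_v(\sigma)=-1$. Since $\prod_v\chi_v=-1$, the number of violated vertices is odd. Negating $\sigma_e'$ along a path toggles exactly its two endpoints, so every odd set occurs as a set of violated vertices.

For each $v$ and each of the $32$ sign patterns $\tau$ on its six coordinates that violate it, define the box
$$K_{v,\tau}=\{x\in\mathcal X:\tau_ix_i\ge0\text{ for the six coordinates }i\text{ at }v\}.$$
These $N=32n$ boxes cover $\mathcal X$. The *parity network with gain* $\lambda>0$ is the network (2) formed from the functions $\pm\lambda x_i$. It has $38n+2$ neurons. By Propositions 2 and 1, the $32n$ boxes give error $0$, and so does the partition into $2^{3n}$ orthants.

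We work in the coordinates $\xi=\lambda x/N$, in which $\mathcal X_0$ is the cube of radius $\lambda/(2N)$. The inequality $D_{v,\tau}<N$ implies $\tau_i\xi_i>-1$ for the six coordinates at $v$. Lemma 1(ii) therefore assigns to each piece a vertex, its *label*, with the following property:

> **(L)** If $\xi$ belongs to the piece and $|\xi_i|\ge1$ for all $i$, then $\operatorname{sign}\xi$ violates the label.

### B. Polynomially Bounded Weights

The first lemma says that a union of pieces from a small convex partition cannot concentrate on many central slices at once.

**Lemma 4 (Central slices).** *Let $[-L,L]^k$, $k\ge2$, be a disjoint union of at most $p$ convex sets, and let $B$ be the union of some of them. For $t$ uniform on the cube,*
$$\frac1k\sum_{j=1}^k\Pr[t\in B\mid t_j=0]\le\Pr[t\in B]+\sqrt{\frac{2\ln p}k},$$
*where conditioning refers to the uniform distribution on the slice.*

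*Proof.* Let $J$ be the set containing $t$, and let $\mu$ be its law. Fix $j$, and let $\mu_s$ be the law of $J$ given $t_j=s$. The slice of a convex set $R$ at $0$ contains the Minkowski average of its slices at $s$ and $-s$. By the Brunn–Minkowski inequality [17],
$$\mu_0(R)\ge\min\{\mu_s(R),\mu_{-s}(R)\}.$$
Summing over the sets outside $B$ gives
$$\Pr[t\in B\mid t_j=0]\le\Pr[t\in B\mid t_j=s]+\operatorname{TV}(\mu_s,\mu_{-s}).$$
Average over $s\in[-L,L]$. The triangle, Pinsker, and Jensen inequalities give
$$\mathbb E_s\operatorname{TV}(\mu_s,\mu_{-s})\le2\,\mathbb E_s\operatorname{TV}(\mu_s,\mu)\le\sqrt{2I(J;t_j)}.$$
The coordinates are independent, so $\sum_jI(J;t_j)\le I(J;t)\le\ln p$. Averaging over $j$ and applying Jensen's inequality completes the proof. ∎

**Lemma 5 (Endpoints of walks).** *Let $n$ be large, $\ell=\lceil30\ln n\rceil$, and $U\subseteq V$ with $|U|\ge(1-10^{-4})n$. Then walks of length $\ell$ inside $U$ exist. For a uniformly chosen one, the ordered pair of endpoints is within total variation distance $0.1$ of uniform on $V^2$.*

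*Proof.* Let $A$ be the adjacency matrix and $A_U$ its principal submatrix on $U$. The largest eigenvalue $\rho$ of $A_U$ is at least the average degree inside $U$, so $\rho\ge3-6\cdot10^{-4}$. By interlacing, the other eigenvalues lie in $[-2.9,2.9]$.

Let $\psi\ge0$ be a unit eigenvector for $\rho$, extended by zero to $V$, and let $\alpha=\psi^\top\mathbf 1/\sqrt n$. Then
$$\rho=\psi^\top A\psi\le3-0.1(1-\alpha^2),$$
so $1-\alpha^2\le0.006$. By the Cauchy–Schwarz inequality, the probability vector $\omega=\psi/(\alpha\sqrt n)$ satisfies
$$\|\omega-\mathbf 1/n\|_1\le\sqrt{1-\alpha^2}/\alpha<0.08 .$$
Hence $\omega\otimes\omega$ is within total variation distance $0.08$ of uniform.

The law of the endpoints is proportional to $\rho^{-\ell}A_U^\ell=\psi\psi^\top+\Delta$, where $\Delta$ has operator norm at most $(2.9/\rho)^\ell\le1/n$. The absolute values of the entries of $\Delta$ sum to at most $\sqrt n$, whereas the entries of $\psi\psi^\top$ sum to $\alpha^2n$. The law is therefore within $O(n^{-1/2})$ of $\omega\otimes\omega$. ∎

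**Theorem 2 (Separation in width).** *Consider the parity network with $n$ large and gain $\lambda\ge n^2$. A cover by $32n$ boxes has error $0$, while every partition with error less than $1$ has $2^{\Omega(n/\log n)}$ parts.*

*Proof.* The cover was given above. Suppose that a partition with $p$ parts has error less than $1$, and take its labeled pieces. Put
$$k=\lfloor10^{-4}n/(\ell+1)\rfloor,\qquad L=8k .$$

*Step 1: A random affine map.* Choose a uniform vertex $o$, and then a uniform sign vector $\sigma$ whose only violated vertex is $o$. Independently, choose a uniform ordered $k$-tuple of pairwise vertex-disjoint walks of length $\ell$. Such tuples exist by repeated use of Lemma 5. Let $F_j$ be the set of edges that walk $j$ traverses an odd number of times. For $t\in[-L,L]^k$, define $\xi(t)$ by
$$
(\xi_e,\xi'_e)=\begin{cases}\big(\sigma_e(t_j+1),\ \sigma'_e(t_j-1)\big)&\text{if }e\in F_j,\\(\sigma_e,\sigma'_e)&\text{if }e\notin F_1\cup\dots\cup F_k.\end{cases}
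$$
The image lies in $\mathcal X_0$, since $L+1\le n/64\le\lambda/(2N)$. The preimages of the pieces thus divide $[-L,L]^k$ into at most $p$ disjoint convex sets. Let $B$ be the set of $t$ for which the piece containing $\xi(t)$ has a label other than $o$.

*Step 2: The set $B$ is small.* Suppose that $|t_j|\ge2$ for all $j$. Then every coordinate of $\xi(t)$ has magnitude at least $1$, and each product $\xi_e\xi'_e$ has sign $\sigma_e\sigma'_e$. Only $o$ is violated, so $t\notin B$ by (L). For every outcome of Step 1, it follows that
$$\Pr_t[t\in B]\le2k/L=1/4.\tag{5}$$

*Step 3: The set $B$ is large on central slices.* Fix $j$ and set $t_j=0$. Condition on the other coordinates of $t$ and on the other walks. Walk $j$ is then uniform among the walks that avoid the other walks' vertices. Let $o',o''$ be its endpoints. By Lemma 5, the triple $(o,o',o'')$ is within total variation distance $0.1$ of uniform on $V^3$.

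Obtain $\tilde\sigma$ from $\sigma$ by negating $\sigma'_e$ for $e\in F_j$. Under our conditioning, $\xi(t)$ is a function of $\tilde\sigma$ alone. Given $o$ and walk $j$, the vector $\tilde\sigma$ is uniform among those with violated set $\{o\}\triangle\{o'\}\triangle\{o''\}$. The conditional law of the label at $\xi(t)$ is therefore a symmetric function of $(o,o',o'')$.

For a uniform triple of distinct vertices, this symmetry implies that the label equals the first vertex with probability at most $1/3$. For our triple, it equals $o$ with probability at most $1/3+3/n+0.1\le1/2$. Averaging over the conditioning gives
$$\mathbb E\Pr_t[t\in B\mid t_j=0]\ge1/2,\tag{6}$$
where the expectation is over Step 1.

*Step 4: Conclusion.* Apply Lemma 4 to each outcome of Step 1 and take expectations. By (5) and (6), $1/2\le1/4+\sqrt{2\ln p/k}$. Hence $\ln p\ge k/32=\Omega(n/\log n)$. ∎

### C. Unrestricted Weights

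With a very large gain, the logarithm can be removed. We use widely separated scales to reduce convex partitions to subcube partitions. The bound for subcubes is of a known type [10], [16], and we include a short proof.

**Theorem 3 (Optimal order in width).** *If $\lambda$ is sufficiently large in terms of $n$, then the smallest partition with error less than $1$ for the parity network has between $2^{n/40}$ and $2^{3n}$ parts.*

*Proof.* The orthants give the upper bound. For the lower bound, put $r_0=4^n(d+1)^2$ and take $\lambda\ge2N(2d)^{dr_0}$. Consider a partition with $p\le2^n$ parts and error less than $1$. Separate each pair of its labeled pieces weakly by a nonconstant affine function $b_0+\sum_{i=1}^db_i\xi_i$.

For $r\in\{0,\dots,r_0\}$, let $\kappa=(2d)^r$ and consider the grid of points $\xi_i=\sigma_i\kappa^i$ with $\sigma\in\{\pm1\}^d$. This grid lies in $\mathcal X_0$. On it, the terms of a separating function have magnitudes $|b_i|\kappa^i$ for $0\le i\le d$. The ratio of two nonzero magnitudes lies strictly between $1/(2d)$ and $2d$ for at most two values of $r$. Since $2\binom p2\binom{d+1}2<r_0$, some $r$ avoids all such coincidences. For this $r$, the largest term of each separating function exceeds the sum of the others in magnitude.

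It follows that, for any two pieces meeting the grid, some $\sigma_i$ is constant on the grid points of each, with opposite values. The smallest subcubes containing the sign vectors of the pieces are therefore disjoint. As the pieces cover the grid, each piece's set of sign vectors equals its subcube. By (L), we have partitioned $\{\pm1\}^d$ into at most $p$ subcubes, each of which violates a fixed vertex throughout.

For $U\subseteq V$, let $\chi_U=\prod_{v\in U}\chi_v$. Up to sign, this is the product of $\sigma_e\sigma_e'$ over the edge boundary $\partial U$. Define $\Psi=\sum_{|U|\le n/2}\chi_U$. For uniform $\sigma$, only $U=\emptyset$ contributes to the mean, so $\mathbb E\Psi=1$.

Let $S$ be one of the subcubes, with $\chi_v=-1$ on $S$. The terms $U$ and $U\cup\{v\}$ cancel in pairs on $S$, leaving
$$\mathbb E[\mathbf 1_S\Psi]=\sum_{|U|=n/2,\ v\notin U}\mathbb E[\mathbf 1_S\chi_U].$$
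Let $F$ be the set of edges both of whose coordinates are fixed by $S$. A term vanishes unless $\partial U\subseteq F$, and it has magnitude at most $4^{-|F|}$. There are at most $2^{|F|}$ nonzero terms, since a set avoiding $v$ is determined by its boundary.

If any term is nonzero, the spectral gap gives $|F|\ge|\partial U|\ge(3-2.9)n/4=n/40$. Thus $|\mathbb E[\mathbf 1_S\Psi]|\le2^{-n/40}$ in every case. Summing over the subcubes yields $1\le p\,2^{-n/40}$. ∎

## VII. Conclusions

Overlapping parts give valid LP certificates, and these can be exponentially smaller than any certificate from a convex partition. In the worst case, making a cover disjoint costs nearly as much as enumerating the cells of all its hyperplanes. No choice of hyperplane splits, preactivation bounds, or layerwise relaxation avoids this cost.

The networks here are worst-case constructions, and their covering property follows from a pigeonhole or parity argument. A practical verifier would need similar structure, since deciding whether arbitrary boxes cover a cube includes DNF tautology. Our bounds do not address splits of second-layer neurons, which produce nonconvex input regions. We leave open whether the logarithm in Theorem 2 can be removed with polynomially bounded weights, and whether one-layer networks admit an exponential separation in high dimension.
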